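# Two Completeness Theorems for Multi-Correlations of Data under Finite Group Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-correlations are the basic polynomial invariants of data defined only up to a permutation group $G$ on $n$ coordinates. When $G$ acts regularly, order three determines a generic data point. Lim (2012), whose embedding theorems assume this kind of discriminability, asked for a completeness result on general homogeneous spaces. We give two.

Our first theorem covers every permutation group. On a homogeneous space, the order needed to determine generic data up to finitely many candidates lies between $|G|^{1/n}$ and $C(|G|^{1/n}+\log n)\log n$. A slightly finer upper bound is optimal up to a constant throughout the range $|G|^{1/n}\ge\log n$. Our second theorem shows that order $(1+o(1))\log n/\log\log n$ suffices for every primitive group other than the alternating and symmetric groups. The constant $1$ is best possible. In both theorems, determining the orbit itself multiplies the order by at most Wielandt's closure number of $G$, which is also a lower bound for that task.

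## 1 Introduction

A graph, a multiset or a table of choices is stored as a vector $a\in\mathbb R^X$, but the storage carries an arbitrary labelling. Vectors that differ by an element of a permutation group $G$ of $X$ describe the same object. Lim [16] proposed compressing such data in two steps. First apply an invariant $\mathcal F_\omega$, which evaluates a spanning set of the homogeneous $G$-invariant polynomials of degree $\omega$. Then apply a random linear map. The embedding theorems of [16] assume that $\mathcal F_\omega$ tells inequivalent data points apart. Evaluating $\mathcal F_\omega$ takes $n^\omega$ operations, where $n=|X|$, so the method depends on how small $\omega$ can be.

When $G$ is transitive, $X$ is a *homogeneous space* and $\mathcal F_\omega$ is the multi-correlation of order $\omega$. For $X=G$, Kakarala [12] proved that $\omega=3$ suffices for generic data. His nondegeneracy condition fails on other homogeneous spaces [14], and [16] ends by asking for a completeness result that covers them.

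**Main results:** Let $\omega_{\rm fin}(G)$ be the least order that determines a generic data point up to finitely many candidates. Let $\omega_{\rm com}(G)$ be the least order that determines its orbit. There are two simple obstructions. Bézout's theorem forces $\omega_{\rm fin}\ge |G|^{1/n}$. Also $\omega_{\rm com}\ge \mathrm{cl}(G)$, the least $k\ge2$ such that $G$ is determined by its orbits on $k$-tuples.

Theorem 3.1 shows that these two obstructions control the answer. On every homogeneous space,
$$|G|^{1/n}\le\omega_{\rm fin}\le C\big(|G|^{1/n}+\log n\big)\log n,$$
$$\max\{\mathrm{cl}(G),\omega_{\rm fin}\}\le\omega_{\rm com}\le \mathrm{cl}(G)\,\omega_{\rm fin}.$$
A version holds for intransitive groups. Theorem 3.2 finds the exact asymptotic worst case among primitive groups other than the alternating and symmetric groups. It is $\omega_{\rm fin}\sim\log n/\log\log n$, and graphical data attain it.

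**Significance of this work:** The size of a transitive group alone determines $\omega_{\rm fin}$ up to a polylogarithmic factor. The same holds for $\omega_{\rm com}$ when $G$ is the full symmetry group of a graph, or of any relational structure of bounded arity. For these transitive groups, polylogarithmic order is generically complete if and only if $|G|\le(\log n)^{O(n)}$.

The two orders also govern estimation. Recovering generic data from randomly permuted copies, with Gaussian noise of level $\sigma\to\infty$, takes on the order of $\sigma^{2\omega}$ samples [2]. Here $\omega$ is $\omega_{\rm fin}$ for list recovery and $\omega_{\rm com}$ for unique recovery.

**More discussion on related prior work:** Power sums give $\omega_{\rm fin}\le n$, and Göbel's bound [9] gives $\omega_{\rm com}\le\max\{n,\binom n2\}$. Bandeira et al. [2] identified $\omega_{\rm fin}$ with a transcendence-degree condition and computed it for particular models. Edidin and Katz [6] showed that degree three suffices for every representation containing the regular one.

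The closest general result we know is due to Blum-Smith and Derksen [3]. It states that $\omega_{\rm com}\le2D_{\rm span}+1$, where $D_{\rm span}$ is the degree needed to interpolate all functions on a generic orbit. Necessarily $\binom{n+D_{\rm span}}{n}\ge|G|$. So that bound is at least of order $\sqrt n$ for graphs, and at least linear in $n$ for groups of exponential size. Our starting point is analogous, but we interpolate on the $n$ points of $X$ instead of the $|G|$ points of an orbit. Most of the work lies in bounding the resulting degree for every group.

The inversion step is the simultaneous diagonalization used in Jennrich's algorithm [15]. Large alternating sections are handled with Babai's Unaffected Stabilizer Theorem [1]. Disjoint unions of small graphs as test points are familiar from the study of subgraph counts [7]. For unweighted graphs on $\ell$ nodes, Farhadian [8] showed that subgraphs on $3\log\ell$ nodes almost always suffice. Our proofs depend on the classification of finite simple groups through the results we cite.

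**Organization:** Section 2 sets up the invariants and reduces completeness to a spanning problem. Section 3 states the two theorems, and Section 4 proves them. Two combinatorial lemmas are proved in Appendix A.

## 2 Preliminaries

Logarithms are to base 2. Implied constants, and $C,C_0$, are absolute. A property holds for *generic* $a$ if it holds outside a proper algebraic subset.

### 2.1 Data spaces and orders of completeness:

Let $G\ne1$ be a permutation group on an $n$-element set $X$. It acts on $\mathbb R^X$ by $(ga)_{g(x)}=a_x$. Write $a\equiv_\omega b$ if every $G$-invariant polynomial of degree at most $\omega$ agrees at $a$ and $b$. We use four quantities.

* $\omega_{\rm fin}(G)$ is the least $\omega$ such that $\{b:b\equiv_\omega a\}$ is finite for generic $a$.
* $\omega_{\rm com}(G)$ is the least $\omega$ such that this set equals $Ga$ for generic $a$.
* The **closure number** $\mathrm{cl}(G)$ is the least $k\ge2$ such that every permutation preserving each $G$-orbit on $X^k$ lies in $G$; see [17].
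* The **density** is $\mu(G)=\max_{1\ne J\le G}|J|^{1/|\mathrm{supp}\,J|}$, where $\mathrm{supp}\,J$ is the set of points moved by $J$.

A transitive group admits a colouring of $X$ with trivial stabilizer that uses at most $48|G|^{1/n}$ colours [5, Theorem 1.2]. The restriction of this colouring to $\mathrm{supp}\,J$ has $|J|$ distinct images under $J$. Hence
$$|G|^{1/n}\le\mu(G)\le48\,|G|^{1/n}\qquad\text{for transitive }G.\tag{2.1}$$

**Example 2.1 [Choice and graphical data].** The group $\mathrm{Sym}_\ell$ acts on the $k$-subsets of $[\ell]=\{1,\dots,\ell\}$. The action is primitive for $k<\ell/2$. The case $k=2$ describes weighted graphs.

**Example 2.2 [Multisets of multisets].** The group $\mathrm{Sym}_s\wr\mathrm{Sym}_m$ acts on $m$ unordered rows, each holding $s$ unordered numbers. Its density is $\Theta(s\,m^{1/s})$.

**Proposition 2.1.** *We have $\omega\ge\omega_{\rm fin}$ if and only if the gradients of the invariants of degree at most $\omega$ generically span $\mathbb R^X$. Moreover, $\omega_{\rm fin}\ge\mu(G)$ and $\omega_{\rm com}\ge\max\{\mathrm{cl}(G),\omega_{\rm fin}\}$.*

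*Proof.* If the generic rank of the gradients is below $n$, the constant rank theorem makes generic classes infinite. If it is $n$, then $n$ of the invariants define a dominant map $\mathbb C^n\to\mathbb C^n$, whose generic fibres are finite.

Let $\omega=\omega_{\rm fin}$, let $1\neq J\le G$, and put $S=\mathrm{supp}\,J$. Freeze the coordinates outside $S$ at those of a generic $a$. Some $|S|$ invariants of degree at most $\omega$ have nonsingular Jacobian at $a$ in the remaining variables. The $|J|$ points of $Ja$ are then isolated points of their common level set. Bézout's theorem gives $|J|\le\omega^{|S|}$. In particular $\omega_{\rm fin}\ge2$.

Finally, let $\pi$ preserve each $G$-orbit on $X^\omega$, where $\omega=\omega_{\rm com}$. Then $\pi a\equiv_\omega a$ for all $a$. Taking $a$ generic gives $\pi\in G$. ∎

**Remark 2.1.** Suppose $\omega$ is odd. Then $\mathcal F_\omega$ determines $(\sum_xa_x)^\omega$, and hence $\sum_xa_x$. If this sum is nonzero, dividing by its powers recovers all invariants of lower degree. So for odd $\omega\ge\omega_{\rm com}$, the discriminability hypothesis of [16] holds for every data set avoiding a fixed proper algebraic subset.

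### 2.2 Covariants and inversion:

Let $Y$ be a finite $G$-set. A **covariant** is a polynomial map $f:\mathbb R^X\to\mathbb R^Y$ with $f(ga)=gf(a)$. Let $\delta(G;Y)$ be the least $d$ such that the covariants of degree at most $d$ span $\mathbb R^Y$ at some point $a$. They then span at a generic point. Put $\delta(G)=\delta(G;X)$. Coordinatewise powers of $a$ show that $\delta(G)\le n-1$.

**Proposition 2.2.** *Let $d=\delta(G;Y)$ and $k\ge2$. Let $z:\mathbb R^X\to\mathbb R^Y$ be a linear covariant whose coordinates are pairwise distinct linear forms. If $a$ is generic and $b\equiv_{kd+1}a$, then there is a permutation $\pi$ of $Y$ such that $z(b)=\pi z(a)$, and $T(b)=\pi T(a)$ for every covariant $T:\mathbb R^X\to\mathbb R^{Y^k}$ of degree at most one.*

*Proof.* Choose covariants $f_1,\dots,f_{|Y|}$ of degree at most $d$ such that the matrix $F$ with these columns is invertible at $a$. The entries of $F^{\mathsf T}F$, $F^{\mathsf T}\mathrm{diag}(z)F$ and $F^{\mathsf T}\mathbf 1$ are invariants of degree at most $2d+1$. Thus $Q=F(b)F(a)^{-1}$ satisfies
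$$Q^{\mathsf T}Q=I,\qquad Q^{\mathsf T}\mathrm{diag}(z(b))\,Q=\mathrm{diag}(z(a)),\qquad Q^{\mathsf T}\mathbf 1=\mathbf 1.$$
The entries of $z(a)$ are distinct, so the first two equations make $Q$ a signed permutation matrix. The third removes the signs. The invariants $\langle T,f_{i_1}\otimes\dots\otimes f_{i_k}\rangle$ have degree at most $kd+1$. Their equality at $a$ and $b$ gives $T(b)=Q^{\otimes k}T(a)$. ∎

Take $Y=X$ and $z(a)=a$, and let $T$ range over the indicators of the orbits on $X^k$. Then $b=\pi a$, and $\pi$ preserves these orbits. In the other direction, gradients of invariants are covariants. Therefore
$$\delta(G)+1\le\omega_{\rm fin}\le2\delta(G)+1,\qquad \omega_{\rm com}\le\mathrm{cl}(G)\,\delta(G)+1\le\mathrm{cl}(G)\,\omega_{\rm fin}.\tag{2.2}$$
The recovery of the entries of $a$ is explicit: they are the eigenvalues of $(F^{\mathsf T}F)^{-1}F^{\mathsf T}\mathrm{diag}(a)F$.

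To bound $\delta$ we will construct special points $a$. At a fixed $a$, the **cost** of $u\in\mathbb R^Y$ is the least degree of a covariant with $f(a)=u$. The cost of an element or subset of $Y$ is that of its indicator. Thus $\delta(G;Y)\le d$ if, at some $a$, every element of $Y$ costs at most $d$. Three rules apply.

* **(C1)** Invariant functions on $Y$ cost $0$. Linear combinations and equivariant linear maps do not increase cost. Cost is subadditive under pointwise and tensor products.
* **(C2)** If $a$ takes $c$ values, every union of its level sets costs at most $c-1$.
* **(C3)** Let elements $y_1,\dots,y_j$ of finite $G$-sets have total cost $d_0$ and joint stabilizer $G_0$. Then $\mathrm{cost}_G(u)\le d_0+\mathrm{cost}_{G_0}(u)$. In particular, every element fixed by $G_0$ costs at most $d_0$.

Rule (C1) is immediate, and (C2) is interpolation. For (C3), rule (C1) gives a covariant $\eta$ into $\mathbb R^{G/G_0}$, of degree at most $d_0$, whose value at $a$ is the indicator of the coset $G_0$. If $f_0$ is a $G_0$-covariant, then
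$$f(b)=\sum_{gG_0}\eta(b)_{gG_0}\;g f_0(g^{-1}b)$$
is a $G$-covariant with $f(a)=f_0(a)$.

## 3 Two Theorems on the Order of Complete Multi-Correlations

### 3.1 What order is needed for an arbitrary permutation group?

**Theorem 3.1.** *Let $G\neq1$ be a permutation group on $n$ points, and let $\nu=\max\{\mu(G),\log n\}$. Then*
$$\mu(G)\le\omega_{\rm fin}(G)\le C\,\frac{\nu\log n}{\log(2\nu/\log n)},\tag{3.1}$$
*and $\max\{\mathrm{cl}(G),\omega_{\rm fin}\}\le\omega_{\rm com}\le\mathrm{cl}(G)\,\omega_{\rm fin}$.*

*The upper bound in (3.1) is attained up to a constant factor by the transitive group $\mathrm{Sym}_s\wr\mathrm{Sym}_{y^s}$, for all integers $s\ge1$ and $y\ge16$.*

With (2.1), this gives the bounds in the introduction. We make three comments. First, the densities of the extremal examples range from order $\log n$ to order $n$. Second, if $\mu(G)\ge n^{\epsilon}$, then $\omega_{\rm fin}$ equals $\mu(G)$ up to a factor depending only on $\epsilon$. Third, the product in the bound for $\omega_{\rm com}$ can be necessary. For $\mathrm{Alt}_n$, both factors have order $n$, and $\omega_{\rm com}=\binom n2$.

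### 3.2 What order is needed for a primitive group?

A permutation group is a **giant** if it contains the alternating group of its domain.

**Theorem 3.2.** *Let $G$ be a primitive group on $n$ points that is not a giant. Then, uniformly in $G$ as $n\to\infty$,*
$$\omega_{\rm fin}(G)\le(1+o(1))\frac{\log n}{\log\log n}.$$
*Consequently $\mathrm{cl}(G)\le\omega_{\rm com}(G)\le(1+o(1))\,\mathrm{cl}(G)\log n/\log\log n$. The bound on $\omega_{\rm fin}$ is asymptotically attained by $\mathrm{Sym}_\ell$ acting on pairs.*

## 4 Technical Proofs

Both proofs use the following lemma, which is proved in Appendix A.

**Lemma 4.1.** *Let $Y$ be a set of $\ell$ nodes. Let the data be weights on all pairs of nodes, with $\Gamma=\mathrm{Sym}(Y)$. Alternatively, let the data be weights on the pairs joining two equal halves of $Y$, with $\Gamma$ the product of the symmetric groups of the halves. In both cases,*
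$$\delta(\Gamma;Y)\le(1+o(1))\frac{\log\ell}{\log\log\ell}.$$

Covariants can be composed with linear maps. So a bound on $\delta$ for one data space holds for every data space that maps linearly and equivariantly onto it. We use this with Gottlieb's theorem [10]: for $2\le k\le\ell-2$, summing over the $k$-sets that contain each pair maps weights on $k$-subsets of $[\ell]$ *onto* weights on pairs.

### 4.1 Proof of Theorem 3.1:

We use Theorem 3.2, whose proof in Subsection 4.2 is independent of this one. We also use two cited results.

* **Subgroups of small index** [4, Theorem 5.2A]. Let $m$ be large and $1\le\rho\le m/4$. If $K\le\mathrm{Alt}_m$ has index less than $\binom m\rho$, then $K$ stabilizes a set $\Sigma$ with $|\Sigma|<\rho$ and contains $\mathrm{Alt}([m]\setminus\Sigma)$.
* **Unaffected Stabilizer Theorem** [1, Theorem 1.3.1(a)]. Let $H$ be a permutation group on $n$ points. Let $\varphi$ map $H$ onto $\mathrm{Alt}_k$, where $k>\max\{8,2+\log n\}$. Then the pointwise stabilizer of $\{x:\varphi(H_x)=\mathrm{Alt}_k\}$ also maps onto $\mathrm{Alt}_k$.

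The next lemma is the main step. A large giant either sees graphical data, or it permutes disjoint rows. In the second case, a shortage of invariants on a row produces a dense subgroup.

**Lemma 4.2.** *Let $H\le G$ act as a giant on $Y=[m]$, where $m\ge C_0\log n$. Suppose that some point stabilizer $H_x$, with $x\in X$, fixes an element of $Y$. Then either $\delta(H;Y)=O(\log m)$, or there is an integer $s\ge1$ such that*

*(a) $\delta(H;Y)\le j^2m^{1/j}+1$ for every integer $1\le j\le s$, and*

*(b) $\delta(H;Y)\le6s\,\mu(G)+s^2+2$, provided $s\le m$.*

*Proof.* Let $\varphi$ denote the action on $Y$. For $x\in X$, the group $\varphi(H_x)\cap\mathrm{Alt}_m$ has index at most $n<\binom m{\lfloor m/4\rfloor}$ in $\mathrm{Alt}_m$. The first cited result gives a set $\Sigma(x)$ of size less than $m/4$. Its complement is the largest orbit of that group, so $x\mapsto\Sigma(x)$ is $H$-equivariant.

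Suppose $|\Sigma(x)|=k\ge2$ for some $x$. Summing over the fibres of $\Sigma$ maps $\mathbb R^X$ onto weights on $k$-subsets of $Y$. Gottlieb's theorem and Lemma 4.1 then give $\delta(H;Y)=O(\log m)$.

From now on, assume $|\Sigma(x)|\le1$ for all $x$. Call $O_i=\{x:\Sigma(x)=\{i\}\}$ the $i$-th **row**. The rows are disjoint, and $H$ permutes them according to $\varphi$. They have a common size $s$, and $s\ge1$ by hypothesis.

*Step 1: proof of (a).* A symmetric polynomial $p$ in $s$ variables gives the covariant $(p(a|_{O_i}))_i$. Take $m$ linearly independent such polynomials. Different rows involve disjoint variables, so the resulting $m\times m$ matrix is nonsingular for some $a$. For $j\le s$, the symmetric polynomials of degree at most $d$ span a space of dimension at least
$$\binom{d+j}{j}\Big/j!\ \ge\ (d/j^2)^j.$$
This is at least $m$ for $d=\lceil j^2m^{1/j}\rceil$.

*Step 2: any three rows are permuted cyclically by an element of $H$ that fixes all other points.* Let $T\subset Y$ have size $\lfloor m/2\rfloor$. If $x$ lies outside the rows indexed by $T$, then $\varphi(H_x)\supseteq\mathrm{Alt}(T)$. Apply the Unaffected Stabilizer Theorem to $\varphi^{-1}(\mathrm{Alt}(T))$. It shows that every element of $\mathrm{Alt}(T)$ is induced by an element supported on the rows indexed by $T$.

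Given distinct $i,j,l$, choose two such sets $T\ni i,j$ and $T'\ni i,l$ with $T\cap T'=\{i\}$. Choose $g$ supported on the rows of $T$ with $g(O_i)=O_j$. Choose $h$ supported on the rows of $T'$ with $h(O_i)=O_l$.

Let $\tau$ be the involution of $X$ that agrees with $h$ on $O_i$ and fixes everything outside $O_i\cup O_l$. Since $h$ and $\tau$ agree on the rows of $T$, we have $hgh^{-1}=\tau g\tau$. So $H$ contains
$$g\,(hgh^{-1})^{-1}=(g\tau g^{-1})\,\tau.$$
This is an exchange of $O_j$ and $O_l$ composed with an exchange of $O_i$ and $O_l$. It has the required form. Call such an element a *row cycle*.

*Step 3: a dense subgroup.* Let $L$ be the pointwise stabilizer of $O_m$ in $H$. By Step 2, $L$ is transitive on the other rows. For $i<m$, let $M_i$ be the group induced on $O_i$ by its stabilizer in $L$. All the $M_i$ have the same order. Write $M=M_1$.

Fix $i\le m-2$, and let $h\in L$ stabilize $O_i$. After multiplying by a row cycle that avoids rows $i$ and $m$, we may assume that $h$ also stabilizes $O_{m-1}$. This does not change its action on $O_i$.

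Let $c$ be a row cycle on rows $i,m-1,m$ with $c(O_m)=O_i$. Then $chc^{-1}$ stabilizes these three rows, agrees with $h$ outside them, and is trivial on $O_i$. Hence $h(chc^{-1})^{-1}$ is supported on these three rows, stabilizes each of them, and acts on $O_i$ as $h$ does.

Let $J\le H$ be the subgroup fixing every point outside the rows. We have shown that $\varphi(J)\supseteq\mathrm{Alt}_m$, and that $J\cap\ker\varphi$ induces at least $M_1\times\dots\times M_{m-2}$ on the first $m-2$ rows. Therefore
$$\mu(G)^{ms}\ \ge\ |J|\ \ge\ \tfrac12m!\,|M|^{m-2}\ \ge\ (m/\mathrm e)^m|M|^{m-2}.$$
Since $|M|\le s^s$, for $s\le m$ this gives
$$(m|M|)^{1/s}\le \mathrm e^{1/s}s^{2/m}\mu(G)\le6\mu(G).\tag{4.1}$$

*Step 4: proof of (b).* Let $d=\lceil6s\mu(G)\rceil$. By (4.1), the monomials of degree at most $d$ in the variables of $O_1$ form at least $(d/s)^s/|M|\ge m$ orbits under $M$. Write $O_m=\{x_1,\dots,x_s\}$, and let $v=\prod_j(a_{x_j})^j$. For each orbit representative $u$, define the covariant
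$$f_u(a)_i=\sum_{h\in H:\ h(O_1)=O_i}(h\cdot uv)(a),$$
where $h$ replaces each variable $a_x$ by $a_{h(x)}$. Its degree is at most $d+s^2$.

Set $a_{x_j}=\lambda^j$, and keep the other variables fixed. For $i\ne m$, the exponent of $\lambda$ in each term is at most $\sum_jj^2$. By the rearrangement inequality, equality holds exactly when $h\in L$.

Divide by this power of $\lambda$ and let $\lambda\to\infty$. Then $f_u(a)_i$ tends to a positive multiple of the $M$-orbit sum of $u$, transported to $O_i$. These orbit sums are linearly independent. As in Step 1, the limiting matrix on rows $1,\dots,m-1$ has rank $m-1$ for suitable values of the other variables.

So at a generic $a$, the covariants of degree at most $d+s^2$ span a space $E\subseteq\mathbb R^Y$ of dimension at least $m-1$. It contains $\mathbf 1$. The vector $z$ of row sums has distinct entries. If $zE\subseteq E$, then $E$ contains all powers of $z$ and equals $\mathbb R^Y$. Otherwise $E+zE=\mathbb R^Y$. In either case $\delta(H;Y)\le d+s^2+1$. ∎

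*Proof of Theorem 3.1.* By Proposition 2.1 and (2.2), it remains to bound $\delta(G)$ and to check the examples. Put
$$\Lambda=\log(2\nu/\log n)\ge1,\qquad K=\nu/\Lambda\ge\tfrac12\log n.$$

For $x\in X$, take a maximal chain of blocks $Gx=B_0\supset B_1\supset\dots\supset B_h=\{x\}$. The stabilizer $H_j$ of $B_j$ acts primitively on the set $Y_j$ of translates of $B_{j+1}$ inside $B_j$. Apply (C3) repeatedly at a generic $a$. It shows that $x$ costs at most $\sum_j\delta(H_j;Y_j)$. Since $\prod_j|Y_j|\le n$, it suffices to prove that
$$\delta(H_j;Y_j)=O(K\log m),\qquad\text{where } m=|Y_j|.\tag{4.2}$$

Block sums map $\mathbb R^X$ onto $\mathbb R^{Y_j}$. Hence $\delta(H_j;Y_j)\le m-1$ always. If the action on $Y_j$ is not a giant, Theorem 3.2 and (2.2) give $\delta(H_j;Y_j)=O(\log m)$, which proves (4.2).

The bound $m-1$ proves (4.2) when $m<C_0\log n$. It also does so when $\log m\le\Lambda$, because then $m/\log m=O(2^\Lambda/\Lambda)=O(K)$.

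In the remaining case Lemma 4.2 applies, since the stabilizer of $x$ fixes $B_{j+1}$. Its first alternative gives (4.2) at once. In the second alternative, let $s^*=\lceil(\log m)/\Lambda\rceil$. Then $s^*\le2(\log m)/\Lambda\le2\log n$, and $s^*\le m$.

* If $s\le s^*$, part (b) gives the bound $O(s^*\nu)$.
* If $s>s^*$, part (a) gives the bound $(s^*)^2\,2^\Lambda+1\le4s^*\nu+1$.

Both bounds are $O(K\log m)$. This proves (3.1).

Now let $G=\mathrm{Sym}_s\wr\mathrm{Sym}_m$ with $m=y^s$. Every invariant of degree at most $\omega$ is a polynomial in the sums $\sum_ip(\text{row }i)$, where $p$ is symmetric of degree at most $\omega$. So the rank of the gradients is at most the number of partitions of size at most $\omega$ with at most $s$ parts.

Adding $(s,s-1,\dots,1)$ turns such a partition into $s$ distinct positive integers with sum at most $\omega+s^2$. The number of partitions is therefore at most
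$$\frac{(\omega+s^2)^s}{(s!)^2}\le\Big(\frac{\mathrm e^2(\omega+s^2)}{s^2}\Big)^s.$$
For $\omega=\omega_{\rm fin}$ this is at least $n\ge y^s$, so $\omega_{\rm fin}\ge s^2y/16$. On the other hand, $\nu=\Theta(sy)$, $\log n=\Theta(s\log y)$ and $\Lambda=\Theta(\log y)$. The upper bound in (3.1) is thus $\Theta(s^2y)$. ∎

### 4.2 Proof of Theorem 3.2:

Most large primitive groups carry a notion of addition, which allows cheaper constructions than Lemma 4.1.

Let a subgroup $G_0\le G$ act by automorphisms on a finite abelian group $A$. An **$(r,N)$-frame** consists of $N$-element sets $W_i\subseteq A_i\setminus\{0\}$, for $1\le i\le r$, where the $A_i$ are subgroups whose sum is direct. The frame need not be $G_0$-invariant. The elements of $\bigcup_iW_i$ are its **letters**. The elements $\sum_{i\in I}w_i$, with $\emptyset\ne I\subseteq[r]$ and $w_i\in W_i$, are its **sums**. The next lemma is proved in Appendix A.

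**Lemma 4.3.** *Let $r\ge4$ and $\log N\le2^{r/2-1}$. Every $(r,N)$-frame has four sets of sums with the following property. At any point $a$ where each of the four has $G_0$-cost at most $c$, every letter has $G_0$-cost $O\big(c\,(r+r^{-1}\log N)\big)$.*

*Proof of Theorem 3.2.* Let $n$ be large, and put
$$\theta=\frac{\log n}{\log\log n},\qquad r=\lceil(\log\log n)^2\rceil.$$

*Step 1: groups of small order.* A *base* is a set of points with trivial joint stabilizer. Every primitive group has a base of size $b\le2\log|G|/\log n+24$ [11, Theorem 1.1]. Give the base points the values $1,\dots,b$, and give all other points the value $0$. By (C2) and (C3), $\delta(G)\le b^2$. If $\log|G|\le(\log n)^{1.4}$, this is $o(\theta)$, and (2.2) finishes the proof.

So assume that $\log|G|>(\log n)^{1.4}$. We use the O'Nan–Scott theorem and the known bounds for almost simple groups; see [11, Sections 2–4]. Simple diagonal actions, actions of alternating and symmetric groups on partitions, and non-standard almost simple actions all have $|G|\le n^{O(\log\log n)}$. This leaves four cases.

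1. $G\le\mathrm{Sym}_\ell$ acts on $k$-subsets, with $2\le k\le\ell/2$.
2. $G\le\mathrm{Sym}_\ell\wr\mathrm{Sym}_k$ acts on $[\ell]^k$, with $k\ge2$.
3. $G$ is a group of affine maps of $\mathbb F_p^D$.
4. $G$ is almost simple and classical, with natural module $V=\mathbb F_q^D$, in a *subspace action*.

In case 4, $X$ is an orbit of one of three kinds of object:

* $k$-subspaces, with $k\le D/2$;
* pairs of subspaces of dimensions $k$ and $D-k$, for linear groups with a graph automorphism;
* quadratic forms, for symplectic groups in characteristic two, where we put $k=1$.

The standard order formulas [13] give $\log n=\Theta(kD\log q)$ and $\log|G|=O(D^2\log q)$.

Passing to a subgroup cannot increase $\omega_{\rm fin}$. So in cases 1 and 2 we take $G$ to be the full group shown.

*Step 2: cases 1 and 2 with $k<r$.* View $X$ as a family of $k$-subsets of a node set $Y$. Here $Y=[\ell]$ in case 1, and $Y=[k]\times[\ell]$ in case 2. We have $\log n\sim k\log\ell$ and $\log\log\ell\sim\log\log n$. We claim that
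$$\delta(G;Y)\le(1+o(1))\frac{\log\ell}{\log\log\ell}+(k+1)^2.\tag{4.3}$$
In case 1 this follows from Gottlieb's theorem and Lemma 4.1.

In case 2, let $G_0=(\mathrm{Sym}_\ell)^k$. Take points $x_0,\dots,x_k$, where $x_i$ differs from $x_0$ in coordinate $i$ only. Their joint stabilizer lies in the normal subgroup $G_0$, so it fixes every element of $G/G_0$. As in Step 1, $\delta(G;G/G_0)\le(k+1)^2$. Summing over all but two coordinates maps $\mathbb R^X$ onto bipartite weights, and this map is $G_0$-equivariant. So Lemma 4.1 bounds $\delta(G_0;Y)$. Rule (C3) at a generic point gives (4.3).

Now apply Proposition 2.2 with $z(a)_y=\sum_{x\ni y}a_x$. Let $T(a)$ take the value $a_x$ on every ordering of $x\in X$, and $0$ elsewhere. The map $T$ is injective, so
$$\omega_{\rm fin}\le k\,\delta(G;Y)+1\le(1+o(1))\theta.$$

*Step 3: a common scheme for the remaining cases.* We will show that $\delta(G)=o(\theta)$, which suffices by (2.2). In each case we specify:

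* $O(1)$ points of $X$, with joint stabilizer $G_0$;
* an action of $G_0$ on an abelian group $A$;
* $O(1)$ frames in $A$, each an $(r,N)$-frame with $\log N=O(\log n)$.

We will check that every set $Z$ of sums of one frame is *expressible*. This means that its indicator is obtained from the indicators of $O(1)$ subsets of $X$ by $O(1)$ products and $G_0$-equivariant linear maps.

Collect the subsets of $X$ that express the sets supplied by Lemma 4.3, together with the singletons of the specified points. Let $a$ take a different constant value on each cell of the partition they generate. Then $a$ takes $O(1)$ values. By (C2) and Lemma 4.3, every letter has $G_0$-cost $O(r+r^{-1}\log N)$. By (C3),
$$\text{any sum of }O(r)\text{ letters has }G_0\text{-cost }O(r^2+\log N).\tag{4.4}$$
Passing from $G_0$-cost to $G$-cost adds $O(1)$.

*Step 4: product, subset and affine actions.*

**Case 2 with $k\ge r$.** Fix a point $x_0$. Identify $x\in X$ with the set of pairs $(i,x(i))$ for which $x(i)\ne x_0(i)$. This embeds $X$ in $A=\mathbb F_2^{[k]\times[\ell]}$, and the embedding is $G_0$-equivariant. To form a frame, take $r$ disjoint groups of $\lfloor k/r\rfloor$ coordinates. Let $W_i$ consist of the nonzero points of $X$ supported on the $i$-th group. Two frames cover all coordinates. All their sums lie in $X$, so every set of sums is expressible.

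**Case 1 with $k\ge r$.** The assumption on $|G|$ gives $\ell\log\ell>k^{1.4}$. Hence $k\le\ell^{3/4}$ and $\log n\ge\frac k4\log\ell$. Fix two disjoint $k$-sets $S,S'$, and let $A=\mathbb F_2^{[\ell]}$. To form a frame, take $r$ disjoint parts of size $\lfloor(\ell-k)/r\rfloor$, all avoiding $S$ or all avoiding $S'$. Let $W_i$ consist of the nonempty subsets of the $i$-th part that have size at most $k/r$. Four frames cover $[\ell]$. Any set of at most $k$ elements avoiding $S$ is in the image of the $G_0$-equivariant map $x\mapsto x\setminus S$, and likewise for $S'$. So every set of sums is expressible.

**Case 3.** Here $|G|\le n^{D+1}$, so $D\ge r$. Fix the origin and let $A=X$. To form a frame, take $r$ independent coordinate subspaces of dimension $\lfloor D/r\rfloor$, with all their nonzero vectors as letters. Two frames cover all coordinates.

In all three cases, $\log N=O(r^{-1}\log n)$, and every point of $X$ is a sum of $O(r)$ letters. By (4.4), $\delta(G)=O(r^2+r^{-1}\log n)=o(\theta)$.

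*Step 5: classical groups.* The assumption on $|G|$ gives $D/k=\Omega((\log n)^{0.4})$. In particular $k=o(D)$, $r=o(D)$ and $k=O((\log n)^{0.6})$. For linear groups, regard the form on $V$ as zero.

Boundedly many maximal totally singular subspaces span $V$. So we can choose $O(1)$ totally singular subspaces $R_j$, each of dimension $r\lfloor D/(10r)\rfloor$, that span $V$. Split each $R_j$ into $r$ summands of equal dimension, and take their nonzero vectors as letters. This gives frames in $A=V$ with $\log N\le r^{-1}D\log q$. Every vector is a sum of $O(r)$ letters.

**Quadratic forms.** Let $B$ be the symplectic form, and fix $Q\in X$. The forms polarizing to $B$ are $Q+B(v,\cdot)^2$ for $v\in V$. The stabilizer $G_0$ of $Q$ acts additively on the parameter $v$. The Arf invariant of such a form differs from that of $Q$ by $Q(v)$. So the form lies in $X$ whenever $Q(v)=0$. Choose the $R_j$ totally singular for $Q$. Then every set of sums is expressible, and (4.4) gives $\delta(G)=o(\theta)$.

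**Subspaces and pairs.** For pairs, first fix two members of $X$ with the same $k$-space. Their joint stabilizer contains no graph automorphism. We then represent a $k$-space by any one member of $X$ that has it as a component.

Let $R$ be totally singular, of dimension at most $D/5$. As $k=o(D)$, Witt's lemma shows that every subspace isometric to one of our $k$-spaces occurs in $X$. We can choose two of them, $U,U'\subseteq R^\perp$, such that $U+U'+R$ is direct.

Fix a nonzero linear functional $\xi$ on $U$. For $0\neq v\in R$, put $U_v=\{u+\xi(u)v:u\in U\}$, and define $U'_v$ in the same way. These subspaces are isometric to $U$, and
$$(U+U_v)\cap(U'+U'_{v'})=\langle v\rangle\cap\langle v'\rangle.\tag{4.5}$$

Let $\mathcal Z$ be a set of $1$-spaces in $R$, and choose one vector $v$ from each. Take the tensor product of the indicators of $\{U\}$, $\{U_v\}_v$, $\{U'\}$ and $\{U'_v\}_v$. Push it forward along $(S_1,S_2,S_3,S_4)\mapsto(S_1+S_2)\cap(S_3+S_4)$, and restrict to $1$-spaces. By (4.5), the result is the indicator of $\mathcal Z$. So $\mathcal Z$ is expressible. Equation (4.5) also shows that any singular $1$-space is fixed by the joint stabilizer of $O(1)$ members of $X$.

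Choose $w_j\notin R_j$ such that $R_j+\langle w_j\rangle$ is totally singular. Choose a singular vector $w_0$ orthogonal to all the $w_j$ and outside their span. Fix $O(1)$ members of $X$ so that $G_0$ fixes the singular $1$-spaces $\langle w_0\rangle$, $\langle w_j\rangle$ and $\langle w_0+w_j\rangle$. Each element of $G_0$ has a unique semilinear lift fixing $w_0$, and this lift fixes every $w_j$. This defines the action of $G_0$ on $V$.

Let $Z\subseteq R_j\setminus\{0\}$. A nonzero vector $v$ lies in $Z$ exactly when
$$\langle v\rangle\subseteq R_j\quad\text{and}\quad\langle w_j+v\rangle\in\{\langle w_j+z\rangle:z\in Z\}.$$
So $Z$ is expressible. By (4.4), every vector has $G_0$-cost $O(r^2+r^{-1}D\log q)$, and hence so does every $1$-space. The incidence matrix between $1$-spaces and hyperplanes is invertible over $\mathbb R$. So by (C1) the same bound holds for every hyperplane.

A member of $X$ is determined by $k$ one-dimensional subspaces and at most $k$ hyperplanes. Therefore
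$$\delta(G)=O(kr^2+r^{-1}kD\log q)=o(\theta).$$

*Step 6: sharpness.* Let $\mathrm{Sym}_\ell$ act on the $n=\binom\ell2$ pairs. Every monomial of degree at most $\omega$ is equivalent to one supported on the first $2\omega$ nodes. So the invariants of degree at most $\omega$ span a space of dimension at most $\binom{2\omega^2+\omega}{\omega}\le(9\omega)^\omega$. For $\omega=\omega_{\rm fin}$ this must be at least $n$, which gives $\omega_{\rm fin}\ge(1-o(1))\theta$. ∎

## 5 Conclusion

For every finite permutation group, the Bézout obstruction determines the order of generic list recovery up to a factor $O(\log^2n)$. Generic completeness costs at most a further factor equal to the closure number. Among primitive groups other than the giants, graphical data are asymptotically the hardest case for list recovery.

Two questions remain open. When $\mu(G)<\log n$, Theorem 3.1 gives $O(\log^2n)$, and we do not know whether $O(\mu(G)\log n)$ always holds. Also, our results concern exact values at generic points, and they give no bound on the conditioning of the inversion.

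## A [Appendix] Proofs of Lemmas 4.1 and 4.3

*Proof of Lemma 4.1.* Fix $\epsilon>0$ and let $\ell$ be large. Put $p=\lceil(1+\epsilon)\log\ell/\log\log\ell\rceil$, and let $v$ be an even integer with $v\sim p/\log p$.

Partition $Y$ into paths, each with between $v$ and $2v$ nodes. In the bip artite case, take paths with an even number of nodes that alternate between the halves. Give the first edge of each path weight $3$, and its other edges weight $2$.

Among the positions $1,\dots,v$ there are at least $v^2/5$ pairs at odd distance at least $3$. The number of $p$-element sets of such pairs is at least $(v^2/5p)^p\ge\ell$. Assign a different such set to each path, and give weight $1$ to the corresponding chords of that path. All remaining weights are $0$. This defines $a$.

Consider a path with $v'$ nodes and chord set $E$. On tuples $(u_1,\dots,u_{v'})$ of distinct nodes, form
$$\mathbf 1[a_{u_1u_2}=3]\ \prod_{i=2}^{v'-1}\mathbf 1[a_{u_iu_{i+1}}=2]\ \prod_{\{i,j\}\in E}a_{u_iu_j},$$
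where a pair that carries no datum is read as $0$. The indicator factors force the tuple to be an initial segment of one of the paths. The last product is then $1$ if that path has chord set $E$, and $0$ otherwise, because all chord sets have the same size.

So this function is the indicator of the chosen ordered path. By (C1) and (C2), it costs at most $6v+p=(1+o(1))p$. Each node of the path costs no more. Since $\epsilon$ was arbitrary, the lemma follows. ∎

*Proof of Lemma 4.3.* Arrange the letters into $N$ tuples $(w^j_1,\dots,w^j_r)\in W_1\times\dots\times W_r$, using each letter once. Let $p=\lceil2r^{-1}\log N\rceil$, so that $p\le2^{r/2-1}$. Since $\binom{2^r-1}{p}\ge2^{rp/2}\ge N$, we can choose distinct $p$-element families $\mathcal E_1,\dots,\mathcal E_N$ of nonempty subsets of $[r]$. Put
$$Z_1=W_1,\qquad Z_2=\bigcup_iW_i,\qquad Z_3=\{w^j_i+w^j_{i+1}\}_{i,j},\qquad Z_4=\Big\{\sum_{i\in I}w^j_i:\ j\in[N],\ I\in\mathcal E_j\Big\}.$$

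Fix $j$. On tuples $(u_1,\dots,u_r)$ of distinct elements of $A$, form
$$\mathbf 1_{Z_1}(u_1)\ \prod_{i=2}^r\mathbf 1_{Z_2}(u_i)\,\mathbf 1_{Z_3}(u_{i-1}+u_i)\ \prod_{I\in\mathcal E_j}\mathbf 1_{Z_4}\Big(\sum_{i\in I}u_i\Big).$$
Addition is $G_0$-equivariant, so this function costs at most $c(2r+p)$.

Because the sum of the $A_i$ is direct, two letters add to an element of $Z_3$ only if they are consecutive in one of our tuples. So the factors involving $Z_1,Z_2,Z_3$ force $(u_i)=(w_i^{j'})$ for some $j'$. Directness also shows that $\sum_{i\in I}w_i^{j'}$ determines both $I$ and $j'$. The last product is therefore $1$ exactly when $\mathcal E_j\subseteq\mathcal E_{j'}$, that is, when $j'=j$. The function is thus the indicator of the $j$-th tuple, and each of its letters costs at most $c(2r+p)$. ∎
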